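\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\dd}{\mathrm d}
\newcommand{\st}{\mathrm{st}}

\begin{document}
\title{A sharp moment condition for uniqueness of the stationary equilibrium of subcritical iterated cluster point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Markov chain of point processes on $\R^d$ in which each point is replaced by an independent cluster of mean size less than one, and stationary noise of finite intensity may be added. The descendants of the noise form an equilibrium, as in the work of M{\o}ller and Christoffersen. We ask whether it is the only translation invariant equilibrium when infinite intensity is allowed. For clusters whose intensity measure is not singular, we prove that it is if the displacements have an exponential moment, or if the mean number of siblings of a child given its position is bounded. Our main result is that no weaker moment of the displacements suffices. For every non-decreasing $\psi$ with $\liminf_{r\to\infty}\psi(r)/r=0$, we construct a cluster whose displacements have a finite $e^{\psi}$-moment, and which keeps a non-empty, stationary and mixing population in equilibrium without any noise. The cluster size can have arbitrarily small mean and an arbitrarily light tail.
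\end{abstract}

\begin{center}\small
2020 Mathematics Subject Classification: Primary 60G55, 60J80; Secondary 60J05
\end{center}

\section{Introduction}

The subject of this paper is a population in $\R^d$, $d\ge1$, whose generations $G_0,G_1,\ldots$ form a Markov chain of point processes. A point process $X$ is almost surely locally finite, points are counted with multiplicity, and $X(A)$ is the number of points in $A$. The word \emph{stationary} refers to translations of $\R^d$, and a stationary process may have infinite intensity. We write $\|\cdot\|$ for the maximum norm and $Q=[0,1)^d$. Two operations lead from $G_{n-1}$ to $G_n$.
\begin{enumerate}
\item[(a)] Independent clustering: Each $x\in G_{n-1}$ is replaced by its children $x+Y_{n,x}$, where the $Y_{n,x}$ are independent copies of a finite point process $Y$, independent of the past. We call $Y$ the cluster, and we put $\mu(A)=\E Y(A)$ and $m=\mu(\R^d)=\E\#Y$.
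\item[(b)] Independent noise: A stationary point process $Z_n$ with intensity $\rho_Z\in[0,\infty)$ is added. The $Z_n$ are independent and identically distributed (IID), and independent of $G_0$ and the clusters. Thus
\[
G_n=Z_n\cup\bigcup_{x\in G_{n-1}}(x+Y_{n,x}).
\]
\end{enumerate}
We call $Y$ \emph{admissible} if $m<1$ and $\mu$ has a non-zero absolutely continuous part. An \emph{equilibrium} is a point process distribution which is preserved by (a)--(b).

One equilibrium is obtained by running the noise from the infinite past. Let $G^\st$ consist of $Z_0$ and the descendants at time $0$ of $Z_{-1},Z_{-2},\ldots$, and let $\Pi$ be its distribution. It is stationary with intensity $\rho_Z/(1-m)$. M{\o}ller and Christoffersen \cite[Theorem~4.2]{MC} gave this construction, together with a uniqueness statement, in a model where the newborn points are IID and independent of their number. The construction works for every cluster with $m<1$. As every family dies out and a stationary population has no preferred region from which to be resupplied, one may expect that $\Pi$ is always the only stationary equilibrium.

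We show that this is false, and we find exactly which moment conditions on the displacements make it true. Let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing. Then the condition
\begin{equation}\label{e:psi}
\E\sum_{y\in Y}e^{\psi(\|y\|)}<\infty
\end{equation}
forces $\Pi$ to be the only stationary equilibrium, for all admissible clusters, if and only if $\liminf_{r\to\infty}\psi(r)/r>0$. So even a function $\psi$ growing like $r/\log\log r$ is not enough, and no additional moment condition on $\#Y$ helps. The counterexamples include arbitrarily small perturbations of subcritical Thomas and Mat{\'e}rn clusters. In the model of \cite{MC} itself we prove that $\Pi$ is the only stationary equilibrium, whatever the offspring density.

Section~\ref{s:related} comments on the assumptions and on earlier work. Section~\ref{s:unique} gives two sufficient conditions for uniqueness, and Section~\ref{s:example} constructs the counterexamples. The parameters of that construction are chosen in Appendix~\ref{a:1}, and three elementary estimates are checked in Appendix~\ref{a:2}.

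\section{Assumptions and related work}\label{s:related}

We begin with the setting, in items (i)--(iii).
\begin{enumerate}
\item[(i)] In the time-homogeneous model of \cite{MC}, clustering, thinning and retention combine into one cluster $Y$. It consists of $\xi$ IID points with density $f$, where $\xi$ is independent of these points and has mean $\beta p$ and finite variance, together with the origin, which is included independently with probability $q$. Hence $\mu=\beta pf+q\delta_0$, and $Y$ is admissible when $\beta p>0$ and $\beta p+q<1$. The clusters of Section~\ref{s:example} leave this class because siblings share a random shift whose distribution depends on their number.

\item[(ii)] Stationarity is needed for uniqueness. The coupling in \cite{MC} gives convergence from $\Pi$-almost every initial state, which does not exclude equilibria that are singular with respect to $\Pi$. Indeed, Kabluchko \cite[Theorem~1]{Kab} showed that if $m<1$, $\mu$ has all exponential moments, and $\int e^{-\theta\cdot y}\mu(\dd y)=1$, then the chain without noise has an equilibrium with intensity function $e^{\theta\cdot x}$. This applies to Thomas and Mat{\'e}rn clusters, and adding an independent copy of $G^\st$ gives an equilibrium with noise. So the uniqueness statement in \cite{MC} has to be restricted, and Theorem~\ref{t:unique} shows that restricting it to stationary distributions is enough.

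\item[(iii)] A stationary equilibrium of finite intensity equals $\Pi$. This follows from Lemma~\ref{l:reduce} below, since clustering multiplies the intensity by $m$. Our question therefore concerns populations of infinite intensity.
\end{enumerate}

Items (iv)--(vi) concern the literature on branching populations without noise.
\begin{enumerate}
\item[(iv)] The classical theory of stationary equilibria treats the critical case $m=1$, see \cite{Kal,MKM}, and \cite{LMW} for general state spaces. There the issue is whether the population persists or degenerates into ever larger and rarer clumps, as it does in the model discussed by Felsenstein \cite{Fel}.

\item[(v)] Moment assumptions on the equilibrium have been removed in several models. Bramson, Cox and Greven \cite{BCG1,BCG2} did so for critical branching Brownian motion, and Klenke \cite{Kle} for branching with infinite variance; see Rapenne \cite{Rap} for critical branching random walks in high dimensions. Recently Chen, Chowdhury, Shekhar and Zhu \cite{CCSZ} classified all locally finite fixed points of binary branching Brownian motion with drift on the line. In these results no equilibria appear beyond the familiar ones. We are not aware of an earlier example of a non-empty stationary equilibrium with $m<1$ and no noise, nor of a sharp condition excluding one.

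\item[(vi)] Several of our tools come from this literature. The use of Deny's theorem \cite{Deny} to identify the intensity of an equilibrium appears in Liggett \cite{Lig} and in \cite{Kab}, and our proof under condition (B) below adapts that method. Following a uniformly chosen line of descent in order to bound the growth of a configuration is a device also used in \cite{CCSZ}. Lemma~\ref{l:pairs} is a second moment version of Kallenberg's stability criterion \cite{Kal}, applied here to a hierarchy of clusters.
\end{enumerate}

\section{Conditions for uniqueness}\label{s:unique}

\subsection{Preliminaries}

For measurable $u:\R^d\to[0,1]$ and a point process $X$, put
\begin{gather*}
L_X(u)=\E\prod_{x\in X}\{1-u(x)\},\\
Tu(x)=1-\E\prod_{y\in Y}\{1-u(x+y)\},\qquad Mu(x)=\int u(x+y)\,\mu(\dd y).
\end{gather*}
The $n$th generation descendants of $X$ have the functional $u\mapsto L_X(T^nu)$, and $T^nu\le M^nu$. Let $\mathcal U$ be the class of continuous functions with compact support and values in $[0,1)$. The values of $L_X$ on $\mathcal U$ are positive, and they determine distributions and weak convergence \cite{DVJ}.

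We call $X$ \emph{cluster invariant} if its distribution is an equilibrium of the chain without noise, that is, if $L_X(Tu)=L_X(u)$ for $u\in\mathcal U$. The next lemma removes the noise from the problem.

\begin{lemma}\label{l:reduce}
Let $m<1$. The equilibria are the distributions of $G^\st\cup X$, where $X$ is cluster invariant and independent of $G^\st$. The equilibrium determines the distribution of $X$, and it is stationary if and only if $X$ is.
\end{lemma}

\begin{proof}
Write $L_\st(u)=\prod_{k\ge0}L_{Z_1}(T^ku)$ for the functional of $G^\st$. A process $G$ is in equilibrium if and only if
\begin{equation}\label{e:equil}
L_G(u)=L_G(Tu)L_{Z_1}(u)\qquad\text{for all }u.
\end{equation}
Since $L_\st$ satisfies \eqref{e:equil}, so does $L_\st L_X$ when $X$ is cluster invariant.

Conversely, start the chain from $G$ in equilibrium. The $n$th generation descendants of $G$ are contained in $G_n$, so they form a tight sequence. Iterating \eqref{e:equil} gives $L_G(T^nu)\to L_G(u)/L_\st(u)$ for $u\in\mathcal U$. Hence the descendants converge in distribution to some $X$ with $L_G=L_\st L_X$, first on $\mathcal U$ and therefore for all $u$. Inserting this in \eqref{e:equil} gives $L_X(Tu)=L_X(u)$ on $\mathcal U$. The last two assertions follow from $L_X=L_G/L_\st$.
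\end{proof}

\subsection{First main result}

\begin{theorem}\label{t:unique}
Let $Y$ be admissible and satisfy one of the following conditions.
\begin{enumerate}
\item[\rm(A)] $\int e^{\lambda\|y\|}\mu(\dd y)<\infty$ for some $\lambda>0$.
\item[\rm(B)] There is $\kappa<\infty$ such that $\E\{\#Y\cdot Y(A)\}\le\kappa\mu(A)$ for all Borel sets $A$.
\end{enumerate}
Then $\Pi$ is the only stationary equilibrium.
\end{theorem}

Condition (A) asks nothing of the cluster size beyond $m<1$. Condition (B) says that the mean number of siblings of a child, given its displacement, is bounded, and it asks nothing of the tail of $\mu$. It holds if $\#Y$ is bounded. It also holds in the model of item (i), where
\[
\E\{\#Y\cdot Y(A)\}=(\E\xi^2+q\beta p)\int_Af(y)\,\dd y+q(1+\beta p)\delta_0(A).
\]

\subsection{Proof of Theorem~\ref{t:unique}}

Let $X$ be stationary and cluster invariant. By Lemma~\ref{l:reduce} we must show that $X$ is empty. Let $(X_t)_{t\in\Z}$ be the two-sided chain without noise in which each $X_t$ is distributed as $X$. Its distribution is invariant under shifts of space and of time.

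\begin{lemma}\label{l:growth}
If $Y$ is admissible, then $\sum_{x\in X}e^{-\lambda\|x\|}<\infty$ almost surely for every $\lambda>0$.
\end{lemma}

\begin{proof}
The displacement of a uniformly chosen child has the defective distribution $\mu'(A)=\E\{Y(A)/\#Y;\,Y\ne\emptyset\}$. It has the same null sets as $\mu$, so it dominates a measure with a bounded, non-zero density $h$. As $h*h$ is continuous, $h*h\ge c>0$ on some cube $v+[-2\delta,2\delta]^d$. By induction, $h^{*2n}\ge c^n\delta^{d(n-1)}$ on $nv+[-(n+1)\delta,(n+1)\delta]^d$. Following a line of uniformly chosen children, we obtain $b>0$ with the following property. If $n\ge1$, $z,w\in\Z^d$ and $\|w-z-nv\|\le n\delta-1$, then any point in $z+Q$ has a descendant in $w+Q$ after $2n$ generations with probability at least $e^{-bn}$.

Fix $\eta>0$. It suffices to show that the event
\[
F=\{X_0(z+Q)\ge e^{\eta\|z\|}\text{ for infinitely many }z\in\Z^d\}
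\]
has probability zero. Put
\[
H_z=\Bigl\{(w,2n):\ w\in\Z^d,\ n\in\Z,\ \frac{\eta\|z\|}{4b}\le n\le\frac{\eta\|z\|}{2b},\ \|w-z-nv\|\le n\delta-1\Bigr\}.
\]
This set has of the order $\|z\|^{d+1}$ elements, all within distance $O(\|z\|)$ of the origin. So there is $\alpha>0$ such that, for large $\|z\|$, $H_z$ fills at least a fraction $\alpha$ of some cube in $\Z^{d+1}$ centred at the origin.

Fix $\ell\ge1$, condition on $X_0$, and suppose that $X_0(z+Q)\ge e^{\eta\|z\|}$. For $(w,t)\in H_z$, the count $X_t(w+Q)$ dominates a sum of independent Bernoulli variables whose total mean is at least $e^{\eta\|z\|/2}$. If $\|z\|$ is large, Chebyshev's inequality shows that all these counts are at least $\ell$ with conditional probability at least $1-4\#H_z\,e^{-\eta\|z\|/2}$. This bound tends to $1$ as $\|z\|\to\infty$. Hence, almost surely on $F$, the stationary field
\[
\mathbf 1\{X_t(w+Q)\ge\ell\},\qquad (w,t)\in\Z^{d+1},
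\]
has average at least $\alpha$ over some centred cube. For a non-negative stationary field, Wiener's maximal inequality \cite{Wie} bounds the probability of this event by $C_d/\alpha$ times the mean of the field, where $C_d$ depends only on $d$. Thus $\Prob(F)\le C_d\Prob\{X(Q)\ge\ell\}/\alpha$. Now let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:unique} under {\rm(A)}]
Choose $\lambda>0$ so small that $\gamma=\int e^{\lambda\|y\|}\mu(\dd y)<1$. For compact $K$ there is a constant $C_K$ with $M^n\mathbf 1_K(x)\le C_K\gamma^ne^{-\lambda\|x\|}$. Therefore
\[
\Prob\{X(K)>0\}=\Prob\{X_n(K)>0\}\le\E\min\Bigl\{1,\ C_K\gamma^n\sum_{x\in X_0}e^{-\lambda\|x\|}\Bigr\},
\]
which tends to $0$ by Lemma~\ref{l:growth}.
\end{proof}

For (B) we use Deny's theorem \cite{Deny}. Let $\sigma$ be a finite measure on a second countable locally compact abelian group, and suppose that its support generates a dense subgroup. The theorem says that every non-negative Radon measure $I$ with $I=I*\sigma$ has a density which is a mixture, by a non-negative measure, of continuous homomorphisms $\chi$ into $(0,\infty)$ satisfying $\int\chi(-s)\,\sigma(\dd s)=1$.

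\begin{proof}[Proof of Theorem~\ref{t:unique} under {\rm(B)}]
Thin the $n$th generation descendants of a point $x$ independently, with retention probability $u$. Let $D$ be the number retained, and put $s_n(x)=\E D(D-1)$. Then $\E D=M^nu(x)\le m^n$ and $\Prob(D>0)=T^nu(x)$. Conditioning on the first generation, (B) gives
\[
s_0=0,\qquad s_{n+1}\le Ms_n+\kappa m^nM^{n+1}u.
\]
So $s_n\le\kappa(1-m)^{-1}M^nu$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{e:compare}
T^nu\ge cM^nu,\qquad c=\{1+\kappa/(1-m)\}^{-1}.
\end{equation}

Let $\mathcal F_t=\sigma(X_s:s\le t)$ and $\mathcal F=\bigcap_t\mathcal F_t$, and let $I_t=\E(X_t\mid\mathcal F)$ be the conditional intensity measure. For compact $K$ put
\[
S_n=\E\{X_0(K)\mid\mathcal F_{-n}\}=\sum_{x\in X_{-n}}M^n\mathbf 1_K(x).
\]
Reverse martingale convergence, applied to truncations of $X_0(K)$, gives $\liminf_nS_n\ge I_0(K)$. By \eqref{e:compare}, $L_X(\eta\mathbf 1_K)=L_X(T^n(\eta\mathbf 1_K))\le\E e^{-c\eta S_n}$ for $0<\eta<1$. Hence $L_X(\eta\mathbf 1_K)\le\E e^{-c\eta I_0(K)}$. The left side tends to $1$ as $\eta\downarrow0$, so $I_0(K)<\infty$ almost surely.

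Thus almost surely all $I_t$ are Radon measures, and $I_{t+1}=I_t*\mu$ by the tower property. The support of $\mu$ has positive volume, so the support of $\mu\otimes\delta_1$ generates $\R^d\times\Z$. By Deny's theorem, for almost every outcome there is a measure $\nu$ such that
\[
I_t(\dd x)=\Bigl\{\int e^{\theta\cdot x}\hat\mu(\theta)^t\,\nu(\dd\theta)\Bigr\}\dd x,\qquad\hat\mu(\theta)=\int e^{-\theta\cdot y}\mu(\dd y).
\]
Shifts of space and time preserve $\mathcal F$, so the finite random variables $I_t(z+Q)$ are identically distributed. Hence no fixed sequence of them tends to infinity with positive probability. If $\nu$ charges $\R^d\setminus\{0\}$, then $I_0(z+Q)\to\infty$ along one of the $2d$ coordinate half-axes. If $\nu$ charges $0$, then $I_t(Q)\ge m^t\nu(\{0\})\to\infty$ as $t\to-\infty$. We conclude that $I_0=0$ almost surely, so $X$ is empty.
\end{proof}

\section{Equilibria without noise}\label{s:example}

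\subsection{Second main result}

By Theorem~\ref{t:unique}, a cluster with a second stationary equilibrium must have unbounded size and no exponential moment. The next theorem shows that, subject to this, both tails can be as light as we please.

\begin{theorem}\label{t:example}
Let $\varphi,\psi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\liminf_{r\to\infty}\psi(r)/r=0$, and let $0<\varepsilon<1$. Let $Y^0$ be an admissible cluster which satisfies {\rm(A)} and whose size has finite variance. Then there is a finite point process $Y'$ with
\[
\E\#Y'\le1,\qquad\E\Bigl\{\varphi(\#Y')\sum_{y\in Y'}e^{\psi(\|y\|)}\Bigr\}\le1,
\]
such that the following holds. The cluster $Y$ which equals $Y^0$ with probability $1-\varepsilon$ and $Y'$ with probability $\varepsilon$ is admissible, and it has cluster invariant point processes $X^{(\tau)}$, $\tau>0$, with distinct distributions. Each of them is stationary, mixing under translations, almost surely non-empty, and of infinite intensity.
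\end{theorem}

\begin{corollary}\label{c:sharp}
Fix the distribution of the noise and non-decreasing functions $\varphi,\psi:[0,\infty)\to[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[\rm(1)] For every admissible cluster satisfying \eqref{e:psi} and $\E\varphi(\#Y)<\infty$, the only stationary equilibrium is $\Pi$.
\item[\rm(2)] $\liminf_{r\to\infty}\psi(r)/r>0$.
\end{enumerate}
When {\rm(2)} fails, there are counterexamples to {\rm(1)} with $m$ arbitrarily small.
\end{corollary}

\begin{proof}
If (2) holds, then \eqref{e:psi} implies (A). Otherwise apply Theorem~\ref{t:example} with $\varphi+1$ in place of $\varphi$, letting $Y^0$ be one uniform point in $Q$ with probability $\varepsilon$ and empty otherwise. Then $m\le2\varepsilon$, and Lemma~\ref{l:reduce} gives a continuum of stationary equilibria.
\end{proof}

The idea of the construction is as follows. Very rarely, a parent has a large brood which is placed far away. Broods come in levels $1,2,\ldots$. The family of a brood of level $j+1$ dies out, but before doing so it seeds broods of level $j$ over a cube of side $R_j$. The population is thus fed from ever higher levels.

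The difficulty is local finiteness. A brood of level $j+1$ may crowd a space-time cube whose side $r_j$ is at least of the order $\psi(R_j)$, and this is only a little smaller than $R_j$. If such broods arrived independently, about one per generation in each cube of side $R_j$, we would need $r_j^{d+1}\ll R_j^d$. We avoid this requirement by putting the long jumps on nested lattices and making the broods of certain higher levels scarce. The broods of level $j+1$ then arrive close to each other, and $r_j\ll R_j$ is enough.

\subsection{The cluster}

After enlarging $\varphi$ and $\psi$, we may assume that $\varphi(n)\ge n$ and $\psi(r)\ge\sqrt r$. The parameters are probabilities $p_j>0$, integers $N_j\ge1$, and integers $1=R_0<R_1<\cdots$, each dividing the next. For $j\ge1$ let $U_j$ be uniformly distributed on
\[
\Lambda_j=R_{j-1}\Z^d\cap[0,R_j)^d.
\]
If the $U_j$ are independent, then $U_j+\dots+U_k$ is uniformly distributed on a set of $(R_k/R_{j-1})^d$ points of $\Z^d$.

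A cluster of \emph{type} $j\ge1$ is made by drawing $U_j$ and then $N_j$ IID uniform points in $U_j+Q$. It lies in $[0,R_j)^d$. A cluster of type $0$ is a copy of $Y^0$. Let $Y$ have type $0$ with probability $1-\varepsilon$, have type $j$ with probability $p_j$, and otherwise be empty. Let $Y'$ be $Y$ conditioned on not having type $0$. Write $\mu_j$ for the part of $\mu$ due to the types $0,\ldots,j$, write $m_j$ for its mass, and put $\bar m=(1-\varepsilon)\E\#Y^0+\varepsilon<1$.

Define $a_1=1$ and, for $j\ge1$,
\begin{equation}\label{e:rates}
a_{j+1}=\frac{a_j(1-m_{j-1})}{p_jN_{j+1}},\qquad\rho_{j+1}=\frac{a_j}{p_j},\qquad b_{j+1}=a_{j+1}R_j^d.
\end{equation}
Below, $a_j$ will be the intensity of the broods of level $j$. The next lemma is proved in Appendix~\ref{a:1}.

\begin{lemma}\label{l:param}
One can choose the parameters, together with $\lambda_j\in(0,1]$ and $r_j=4^{n_j}$ for integers $n_j\ge0$, so that
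\begin{gather}
\sum_{j\ge1}p_jN_j\varphi(N_j)e^{\psi(R_j)}(1+\rho_2+\dots+\rho_j)\le\varepsilon,\label{e:P1}\\
\sum_{k\ge2}\frac1{b_k\sqrt k}<\infty,\label{e:P2}
\end{gather}
and, for all $j\ge1$,
\begin{gather}
r_j\le4^{-j}R_j,\qquad b_{j+16^i}\le2^{j+n_j-i}4^{-i}\quad(0\le i\le n_j),\label{e:P3}\\
\int e^{\lambda_j(\|y\|+1)}\mu_{j-1}(\dd y)\le\frac{1+\bar m}2,\qquad\rho_{j+1}e^{-\lambda_jr_j}\le2^{-j}.\label{e:P4}
\end{gather}
\end{lemma}

By \eqref{e:P1}, $Y$ is well defined and $Y'$ satisfies the two bounds in Theorem~\ref{t:example}. Moreover $0<m_0\le m_j\le m\le\bar m$, so $Y$ is admissible, and both $\E\{(\#Y)^2\}$ and $\int\|y\|^2\mu(\dd y)$ are finite. From now on $C$ denotes constants which depend only on $d$ and the cluster, unless a subscript shows a further dependence.

\subsection{Labels and broods}

We give each point a label in $\N=\{1,2,\ldots\}$. Labels have no influence on reproduction. The children of a point with label $1$ get label $1$. If a point with label $k\ge2$ has a cluster of type $i$, its children get
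\[
\text{label }k\ \text{ if }i\le k-2,\qquad\text{label }k-1\ \text{ if }i=k-1,\qquad\text{label }1\ \text{ if }i\ge k.
\]
A \emph{$k$-brood} is a cluster of type $k$ whose parent has label $k+1$. If the parent is at $x$ and the members belong to generation $t$, the \emph{site} of the brood is $(x+U_k,t)$. Sites lie in $\mathbb S=\R^d\times\Z$. We give $\mathbb S$ the product $|\cdot|$ of Lebesgue and counting measure, and we identify $z\in\R^d$ with $(z,0)$.

Consider a $(k+1)$-brood with site $0$. Its descendants with label $k+1$ in generation $t\ge0$ have intensity measure $N_{k+1}\,\omega*\mu_{k-1}^{*t}$, where $\omega$ is the uniform distribution on $Q$. Each of them has a $k$-brood with probability $p_k$. By \eqref{e:rates}, the sites of these $k$-broods have intensity measure
\begin{equation}\label{e:step}
\frac{a_k}{a_{k+1}}\Prob(V_k+U_k\in\cdot),
\end{equation}
where $V_k$ is independent of $U_k$ and
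\[
\Prob(V_k\in A\times\{t+1\})=(1-m_{k-1})\,\omega*\mu_{k-1}^{*t}(A),\qquad t\ge0.
\]
So the displacement from one site to the next is the sum of a lattice shift and a remainder, which we call the \emph{drift}. In formulas, all $U_k$ and $V_k$ are taken to be independent. The following facts are verified in Appendix~\ref{a:2}.

\begin{lemma}\label{l:facts}
Uniformly in $k\ge1$ and $n\ge0$:
\begin{enumerate}
\item[\rm(1)] $\E\|V_k\|^2\le C$.
\item[\rm(2)] The time coordinate of $V_k+\dots+V_{k+n-1}$ takes each value with probability at most $C/\sqrt{n+1}$.
\item[\rm(3)] The number $D$ of $k$-broods descending from a $(k+1)$-brood satisfies $\E D(D-1)\le C(a_k/a_{k+1})^2$.
\end{enumerate}
\end{lemma}

For $J\ge2$ we define \emph{system $J$}. Take a Poisson process on $\mathbb S$ with intensity $a_J$. For each of its points $(x,t)$, add to generation $t$ a group of $N_J$ IID uniform points in $x+Q$ with label $J$. We call these groups the $J$-broods, and we let their members reproduce according to (a). Let $\tilde X_J$ be the labelled population at time $0$. It is a point process on $\R^d\times\N$, as the intensities below show.

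For $k\le k'\le J$, each $k$-brood descends from exactly one $k'$-brood, where a brood counts as descending from itself. Iterating \eqref{e:step} and using translation invariance, we get
\begin{multline}\label{e:mean}
\E\#\{k\text{-broods with site in }A\text{ and total drift from their }k'\text{-brood in }A'\}\\
=a_k|A|\,\Prob(V_k+\dots+V_{k'-1}\in A').
\end{multline}
In particular, the $k$-broods have intensity $a_k$. For $2\le k\le J$, the points of $\tilde X_J$ with label $k$ therefore have intensity $a_kN_k/(1-m_{k-2})=\rho_k$. Those with label $1$ have intensity at most
\[
\rho_1:=\frac1{1-m}\Bigl\{a_1N_1+\sum_{i\ge2}p_iN_i(\rho_2+\dots+\rho_i)\Bigr\},
\]
which is finite by \eqref{e:P1}.

Let $\rho$ be the measure on $\R^d\times\N$ which is $\rho_k$ times Lebesgue measure on $\R^d\times\{k\}$. It dominates the intensity measure of every $\tilde X_J$. It is also preserved by one step of labelled clustering, because
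\begin{equation}\label{e:balance}
\begin{aligned}
\rho_k&=\rho_km_{k-2}+\rho_{k+1}p_kN_k\qquad(k\ge2),\\
\rho_1&=\rho_1m+\rho_2p_1N_1+\sum_{k\ge2}\rho_k\sum_{i\ge k}p_iN_i.
\end{aligned}
\end{equation}

\subsection{Two estimates}

We shall let $J\to\infty$. The first estimate ensures that only finitely many labels occur in a bounded set.

\begin{lemma}\label{l:rare}
If $j\ge1$ and $J\ge j+16^{n_j}$, then $\Prob\{\tilde X_J(Q\times\{j+1\})>0\}\le C2^{-j}$.
\end{lemma}

\begin{proof}
Write $n=n_j$, $r=r_j=4^n$ and $A_0=\{s\in\mathbb S:\|s\|\le r\}$. Every point with label $j+1$ comes from a $(j+1)$-brood. We treat the sites outside and inside $A_0$ separately.

Suppose that a point in $Q$ at time $0$ comes from a brood with site $(x,-t)\notin A_0$, and let $y$ be its displacement from its ancestor in that brood. Then $\|x\|\le\|y\|+1$, so $\|y\|+t+1>r$. By \eqref{e:P4}, the mean number of such points with label $j+1$ is at most
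\[
a_{j+1}N_{j+1}\sum_{t\ge0}\int e^{\lambda_j(\|y\|+t+1-r)}\mu_{j-1}^{*t}(\dd y)\le\frac{2e}{1-\bar m}\,\rho_{j+1}e^{-\lambda_jr}\le C2^{-j}.
\]

It remains to bound the probability that some $(j+1)$-brood has its site in $A_0$. The mean number of such broods need not be small, so we count their ancestors instead. For $0\le i\le n$ put $k_i=j+16^i$ and
\[
\Gamma_i=-\sum_{k=j+1}^{k_i-1}(\Lambda_k+\E V_k)\subset\R^{d+1},\qquad h_i=r+r\sum_{l=1}^i(3/4)^{n-l}\le5r.
\]
The first sum is a sum of sets, so $\Gamma_0=\{0\}$ and $\#\Gamma_i=(R_{k_i-1}/R_j)^d$. Let $A_i$ be the set of points of $\mathbb S$ within distance $h_i$ of $\Gamma_i$; this agrees with the definition of $A_0$. By \eqref{e:P3},
\begin{equation}\label{e:count}
a_{k_i}|A_i|\le11^{d+1}b_{k_i}\,r\,(r/R_j)^d\le C\,8^{n-i}2^{-j}.
\end{equation}

For $1\le i\le n$, call a $k_{i-1}$-brood \emph{deviant} if its total drift from its $k_i$-brood is at distance more than $h_i-h_{i-1}=3^{n-i}4^i$ from $\sum_{k=k_{i-1}}^{k_i-1}\E V_k$. This sum has fewer than $16^i$ terms. By \eqref{e:mean}, Lemma~\ref{l:facts}(1) and Chebyshev's inequality, the mean number of deviant $k_{i-1}$-broods with site in $A_{i-1}$ is at most $C9^{i-n}a_{k_{i-1}}|A_{i-1}|$.

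If a $k_{i-1}$-brood has its site in $A_{i-1}$ and is not deviant, then its $k_i$-brood has its site in $A_i$, by the triangle inequality. Hence a $(j+1)$-brood with site in $A_0$ descends either from a $k_n$-brood with site in $A_n$, or, for some $i$, from a deviant $k_{i-1}$-brood with site in $A_{i-1}$. By \eqref{e:count}, the mean number of broods of these two kinds is at most
\[
C2^{-j}\Bigl(1+\sum_{i=1}^n8^{n-i+1}9^{i-n}\Bigr)\le C2^{-j}.\qedhere
\]
\end{proof}

The second estimate keeps the limit from being empty, and it also gives mixing. Let $B\subset\R^d\times\N$ be compact, and write $B+z$ for its translate by $z\in\R^d$. We say that a brood \emph{reaches} $B$ if one of its members or their descendants lies in $B$ at time $0$.

\begin{lemma}\label{l:pairs}
Let $1\le\ell<k\le J$. In system $J$, consider the ordered pairs of $\ell$-broods which descend from the same $k$-brood but from different $(k-1)$-broods. Let $F_k(z)$ be the mean number of such pairs in which the first brood reaches $B$ and the second reaches $B+z$. Then
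\[
F_k(z)\le\frac{C_{\ell,B}}{b_k\sqrt k}.
\]
\end{lemma}

\begin{proof}
Let $g(s)$ be the probability that an $\ell$-brood with site $s$ reaches $B$. It vanishes at sites with positive time coordinate. After $t$ generations the brood has on average $N_\ell m^t$ descendants, so
\[
\sum_{w\in\Z^d}g(x+w,-t)\le C_BN_\ell m^t,\qquad x\in\R^d,\ t\ge0.
\]
Put $h(s)=\E g(s+U_\ell+\dots+U_{k-1}+V_\ell+\dots+V_{k-2})$. Then $\int h=\int g\le C_{\ell,B}$. Averaging first over the lattice shifts and then using Lemma~\ref{l:facts}(2), we obtain
\[
\sup h\le\Bigl(\frac{R_{\ell-1}}{R_{k-1}}\Bigr)^d\frac{C_BN_\ell}{(1-m)\sqrt{k-\ell}}\le\frac{C_{\ell,B}}{R_{k-1}^d\sqrt k}.
\]

Take a $k$-brood with site $s$. Condition on the number $D$ of its $(k-1)$-broods and on their drifts $v_1,\ldots,v_D$, but not on their lattice shifts. These broods are then independent. By \eqref{e:step}, the $i$th of them gives on average $(a_\ell/a_{k-1})h(s+v_i)$ broods of level $\ell$ which reach $B$. Thus, by Lemma~\ref{l:facts}(3),
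\begin{align*}
F_k(z)&=a_k\Bigl(\frac{a_\ell}{a_{k-1}}\Bigr)^2\,\E\sum_{i\ne i'}\int h(s+v_i)h(s+v_{i'}-z)\,\dd s\\
&\le\frac{Ca_\ell^2}{a_k}\,\sup h\int h\le\frac{C_{\ell,B}}{a_kR_{k-1}^d\sqrt k}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{t:example}}

The intensity measures of the $\tilde X_J$ are bounded by the Radon measure $\rho$. So along a subsequence, $\tilde X_J$ converges in distribution to a point process $\tilde X$ on $\R^d\times\N$. The limit is stationary, and its intensity measure is at most $\rho$. Let $L_J$ and $L$ be the functionals of $\tilde X_J$ and $\tilde X$, and let $\tilde T$ and $\tilde{\mathcal U}$ be the analogues of $T$ and $\mathcal U$ for labelled points. Let $X$ be obtained from $\tilde X$ by erasing the labels.

\medskip\noindent\emph{Local finiteness.}
By Lemma~\ref{l:rare} and the portmanteau theorem, $\tilde X$ has a point with label $j+1$ in $(0,1)^d$ with probability at most $C2^{-j}$. By the Borel--Cantelli lemma, only finitely many labels occur in this cube, and each of them occurs finitely often. By stationarity, $X$ is locally finite.

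\medskip\noindent\emph{Invariance.}
We have $|L_J(u)-L_J(v)|\le\int|u-v|\,\dd\rho$, and likewise for $L$. So the convergence $L_J(v)\to L(v)$ extends from $\tilde{\mathcal U}$ to all $\rho$-integrable $v$ with values in $[0,1]$. Let $u\in\tilde{\mathcal U}$. By \eqref{e:balance}, $\int\tilde Tu\,\dd\rho\le\int u\,\dd\rho<\infty$. System $J$ is invariant under time shifts, and all its points with labels below $J$ are children of points in the previous generation. Hence $L_J(u)=L_J(\tilde Tu)$ once $J$ exceeds all labels in the support of $u$. In the limit, $L(u)=L(\tilde Tu)$. Since labels do not influence reproduction, $X$ is cluster invariant.

\medskip\noindent\emph{Non-triviality.}
Let $\xi_J$ be the number of $1$-broods in system $J$ which reach $B=[0,1]^d\times\{1\}$. Its mean is positive and finite, and it does not depend on $J$. Since the $J$-broods form a Poisson process,
\[
\E\xi_J(\xi_J-1)=(\E\xi_J)^2+\sum_{k=2}^JF_k(0),
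\]
where $\ell=1$. This is bounded in $J$ by Lemma~\ref{l:pairs} and \eqref{e:P2}. By the Cauchy--Schwarz inequality, $\inf_J\Prob\{\tilde X_J(B)>0\}>0$. As $B$ is compact, $\Prob\{\tilde X(B)>0\}>0$.

\medskip\noindent\emph{Mixing.}
Let $u,v\in\tilde{\mathcal U}$ be supported in a compact set $B$, and let $v_z$ be the translate of $v$ by $z$. Let $\Delta_J(z)$ be the mean number of $J$-broods which reach both $B$ and $B+z$. The formula for the functional of a Poisson cluster process gives
\begin{equation}\label{e:mix}
0\le\log\frac{L_J(u+v_z-uv_z)}{L_J(u)L_J(v)}\le\Delta_J(z).
\end{equation}

Take $\ell\le J'\le J$, where $\ell$ exceeds all labels in $B$. A point of $\tilde X_J$ in $B$ which does not descend from an $\ell$-brood has an ancestor with some label $k>\ell$ whose cluster had a type $i\ge k$. The mean number of such points is at most
\[
\delta_\ell=C_B\sum_{i>\ell}p_iN_i(\rho_2+\dots+\rho_i),
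\]
and the same bound holds for $B+z$. By \eqref{e:P1}, $\delta_\ell\to0$ as $\ell\to\infty$. Now suppose that a $J$-brood reaches both sets and has no such descendant in either of them. Then it has an $\ell$-brood reaching $B$ and an $\ell$-brood reaching $B+z$. Either these descend from the same $J'$-brood, or they form a pair counted by $F_k(z)$ for some $k>J'$. Since the $J'$-broods have intensity $a_{J'}$ in both system $J$ and system $J'$,
\[
\sup_{J\ge J'}\Delta_J(z)\le2\delta_\ell+\Delta_{J'}(z)+\sum_{k>J'}\frac{C_{\ell,B}}{b_k\sqrt k}.
\]
A brood has finitely many descendants, and the mean number of $J'$-broods reaching $B$ is finite. So $\Delta_{J'}(z)\to0$ as $\|z\|\to\infty$, by dominated convergence.

In \eqref{e:mix} we now let $J$, $\|z\|$, $J'$ and $\ell$ tend to infinity, in this order. This gives $L(u+v_z-uv_z)\to L(u)L(v)$ as $\|z\|\to\infty$. The products $\prod_{x\in\tilde X}\{1-u(x)\}$, $u\in\tilde{\mathcal U}$, span a dense subspace of the square integrable functions of $\tilde X$. Hence $\tilde X$ is mixing, and so is $X$. In particular, $X$ is almost surely non-empty. Its intensity is positive and equal to $m$ times itself, so it is infinite.

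\medskip\noindent\emph{The family $X^{(\tau)}$.}
Replace the Poisson intensity $a_J$ by $\tau a_J$. This replaces $L_J$ by $L_J^\tau$, and it multiplies $\rho$ and the mean numbers in the proof of Lemma~\ref{l:rare} by $\tau$. Along the same subsequence we obtain a point process $X^{(\tau)}$ with the properties above and with functional $L_X^\tau$. These functionals are distinct because $X$ is non-empty. \qed

\medskip
If $Y^0$ is a Thomas or Mat{\'e}rn cluster, then the points of $Y$ have a joint density given their number. Clustering then produces no multiple points, so the $X^{(\tau)}$ are random subsets of $\R^d$, as are the point processes in \cite{MC}.

\appendix

\section{Choice of the parameters}\label{a:1}

We prove Lemma~\ref{l:param} by recursion, starting from $N_1=a_1=R_0=1$. At the beginning of step $j\ge1$ we know $N_i$ and $a_i$ for $i\le j$, and $p_i$, $R_i$ and $n_i$ for $i<j$. Hence we also know $\mu_{j-1}$ and $\rho_2,\ldots,\rho_j$.

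Choose $\varepsilon_j>0$ so small that
\begin{equation}\label{e:eps}
\varepsilon_jN_j\varphi(N_j)(1+\rho_2+\dots+\rho_j)\le2^{-j}\varepsilon,\qquad\varepsilon_j\le2^{-j}a_j(1-\bar m).
\end{equation}
The earlier steps give $m_{j-1}\le\bar m$, and $\mu_{j-1}$ has an exponential moment. So we can choose $\lambda_j\in(0,1]$ satisfying the first part of \eqref{e:P4}.

Since $\psi$ is non-decreasing, $\liminf\psi(r)/r=0$ also holds along the multiples of $R_{j-1}$. Choose such a multiple $R_j>\max\{4^j,R_{j-1}\}$ with
\[
\lambda_j4^{-j-1}R_j\ge\psi(R_j)+\log(2^ja_j/\varepsilon_j).
\]
Put $p_j=\varepsilon_je^{-\psi(R_j)}$, and define $n_j\ge0$ by $4^{-j-1}R_j<4^{n_j}\le4^{-j}R_j$. This gives the first part of \eqref{e:P3} and the second part of \eqref{e:P4}. Summing the first inequality in \eqref{e:eps} over $j$ will give \eqref{e:P1}.

It remains to choose $N_{j+1}$. For $k\ge2$ let
\[
w_k=\sum_{\substack{l\ge1,\ 0\le i\le n_l\\ l+16^i=k}}2^{-l}\,2^{i-n_l}\,4^i.
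\]
The number $w_{j+1}$ involves only $n_1,\ldots,n_j$, so it is known. Its term $(l,i)=(j,0)$ shows that $w_{j+1}\ge2^{-j-n_j}\ge2^{-j}R_j^{-d}$. By \eqref{e:eps},
\[
x_j:=a_j(1-m_{j-1})R_j^d\,w_{j+1}/p_j\ge1.
\]
Set $N_{j+1}=\lceil x_j\rceil$ and define $a_{j+1}$ by \eqref{e:rates}. This completes step $j$.

Now $b_{j+1}w_{j+1}=x_j/N_{j+1}\in[1/2,1]$ for all $j\ge1$. The upper bound gives the second part of \eqref{e:P3}. The lower bound and the inequality $\sqrt{l+16^i}\ge4^i$ give
\[
\sum_{k\ge2}\frac1{b_k\sqrt k}\le2\sum_{l\ge1}\sum_{i=0}^{n_l}2^{-l}2^{i-n_l}\le4,
\]
which is \eqref{e:P2}.

\section{Elementary estimates for broods}\label{a:2}

We verify the three parts of Lemma~\ref{l:facts}.

(1) The time coordinate of $V_k$ is $1+H$, where $\Prob(H=t)=(1-m_{k-1})m_{k-1}^t$ for $t\ge0$. Its space coordinate is the sum of a uniform point in $Q$ and $H$ IID steps with distribution $\mu_{k-1}/m_{k-1}$. The second moment of $H$ is bounded because $m_{k-1}\le\bar m$, and that of a step is at most $m_0^{-1}\int\|y\|^2\mu(\dd y)$.

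(2) There is $c>0$, depending only on $m_0$, such that for $|\theta|\le\pi$,
\[
|\E e^{\mathrm i\theta H}|^2=\Bigl\{1+\frac{2m_{k-1}(1-\cos\theta)}{(1-m_{k-1})^2}\Bigr\}^{-1}\le\frac1{1+2m_0(1-\cos\theta)}\le e^{-c\theta^2}.
\]
By Fourier inversion, a sum of $n$ independent variables of this kind takes each value with probability at most $(2\pi)^{-1}\int_{-\pi}^\pi e^{-cn\theta^2/2}\,\dd\theta\le C/\sqrt{n+1}$.

(3) Let $\zeta$ be the number of $k$-broods descending from one point with label $k+1$, and let $\zeta_n$ count those born within $n$ generations. If the cluster of the point has type $k$, then $\zeta_{n+1}=1$. If it has a type below $k$, then $\zeta_{n+1}$ is a sum of independent copies of $\zeta_n$, one for each child. Otherwise $\zeta_{n+1}=0$. Therefore
\[
\E\zeta_{n+1}(\zeta_{n+1}-1)\le\bar m\,\E\zeta_n(\zeta_n-1)+\E\{(\#Y)^2\}(\E\zeta)^2.
\]
Since $\zeta_0=0$, monotone convergence gives $\E\zeta(\zeta-1)\le C(\E\zeta)^2$. As $D$ is a sum of $N_{k+1}$ independent copies of $\zeta$,
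\[
\E D(D-1)\le(N_{k+1}^2+CN_{k+1})(\E\zeta)^2\le C(\E D)^2=C(a_k/a_{k+1})^2.
\]

\begin{thebibliography}{99}

\bibitem{BCG1} M.~Bramson, J.~T. Cox and A.~Greven. Ergodicity of critical spatial branching processes in low dimensions. \emph{Ann. Probab.} 21 (1993), 1946--1957.

\bibitem{BCG2} M.~Bramson, J.~T. Cox and A.~Greven. Invariant measures of critical spatial branching processes in high dimensions. \emph{Ann. Probab.} 25 (1997), 56--70.

\bibitem{CCSZ} X.~Chen, A.~Chowdhury, A.~Shekhar and S.~Zhu. Locally finite fixed points of branching Brownian motion. arXiv:2608.23202, 2026.

\bibitem{DVJ} D.~J. Daley and D.~Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, Volume~II, second edition. Springer, 2008.

\bibitem{Deny} J.~Deny. Sur l'{\'e}quation de convolution $\mu=\mu*\sigma$. \emph{S{\'e}minaire Brelot--Choquet--Deny, Th{\'e}orie du Potentiel} 4 (1959--60), expos{\'e}~5.

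\bibitem{Fel} J.~Felsenstein. A pain in the torus: some difficulties with models of isolation by distance. \emph{Amer. Naturalist} 109 (1975), 359--368.

\bibitem{Kab} Z.~Kabluchko. Persistence of competing systems of branching random walks. arXiv:1103.5865, 2011.

\bibitem{Kal} O.~Kallenberg. Stability of critical cluster fields. \emph{Math. Nachr.} 77 (1977), 7--43.

\bibitem{Kle} A.~Klenke. Clustering and invariant measures for spatial branching models with infinite variance. \emph{Ann. Probab.} 26 (1998), 1057--1087.

\bibitem{LMW} A.~Liemant, K.~Matthes and A.~Wakolbinger. \emph{Equilibrium Distributions of Branching Processes}. Akademie-Verlag and Kluwer, 1988.

\bibitem{Lig} T.~M. Liggett. Random invariant measures for Markov chains, and independent particle systems. \emph{Z. Wahrsch. Verw. Gebiete} 45 (1978), 297--313.

\bibitem{MKM} K.~Matthes, J.~Kerstan and J.~Mecke. \emph{Infinitely Divisible Point Processes}. Wiley, 1978.

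\bibitem{MC} J.~M{\o}ller and A.~D. Christoffersen. Pair correlation functions and limiting distributions of iterated cluster point processes. \emph{J. Appl. Probab.} 55 (2018), 789--809; arXiv:1711.08984.

\bibitem{Rap} V.~Rapenne. Invariant measures of critical branching random walks in high dimension. arXiv:2206.08173, 2022.

\bibitem{Wie} N.~Wiener. The ergodic theorem. \emph{Duke Math. J.} 5 (1939), 1--18.

\end{thebibliography}
\end{document}
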